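# Bandits with Monotone Aggregated Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with aggregated reward, each pull adds a hidden value to a running total, and the agent observes only an unknown function $f$ of that total. Existing guarantees require $f$ to be concave. We remove this requirement and determine how long learning then takes. Suppose only that $f$ is nondecreasing and that its increments over unit intervals lie in $[1/\kappa,1]$. With $K$ arms, the horizon needed to learn is $\tilde\Theta(K\log^*\kappa)$, where $\log^*$ is the iterated logarithm. Specifically, we give an algorithm with regret $\tilde O((K\log^*\kappa)^{1/3}T^{2/3})$ in the hidden values, and prove a lower bound of $\tilde\Omega(\min\{T,\sqrt{KT\log^*\kappa}\})$. For bounded $\kappa$, a second algorithm attains the optimal rate $\tilde O(\sqrt{KT})$. Neither algorithm needs continuity of $f$ or any regularity of the value distributions.

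## 1 Introduction

In the classical multi-armed bandit (MAB) problem, a pull reveals the value it produced. An advertiser, however, may see only a product's popularity, which is an unknown function of the accumulated effect of all past advertisements. Yu *et al.* [2024] modeled this situation as bandits with concave aggregated reward (BCAR). They gave relative regret bounds of $\tilde O((K/T)^{1/3})$ in general, and $\tilde O(\sqrt{K/T})$ when the best mean has a known constant lower bound.

Their method depends on concavity, which makes the reward per unit of value decrease over time. Many response curves are not concave. Adoption may take off only after a critical mass is reached, stall between market segments, or jump at thresholds. This raises a more basic question: *can the best arm be learned through an arbitrary unknown increasing function of the running total?*

**Challenges.** (1) Misleading rewards: for $f(x)=\lfloor x\rfloor$ and an integer total, an arm of constant value $0.9$ earns less than a Bernoulli$(0.1)$ arm. (2) No calibration: the total never decreases, so each part of $f$ is traversed once and need not resemble the next part. (3) Unbounded distortion: a single reward can exceed the sum of all the others, so averages need not concentrate.

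**Contributions.** We measure regret in the hidden values and write $\kappa$ for the dynamic range of the unit increments of $f$.

1. Every algorithm has regret $\tilde\Omega(\min\{T,\sqrt{KT\log^*\kappa}\})$ (Theorem 1). Strict monotonicity alone therefore does not permit learning.
2. Regret $\tilde O((K\log^*\kappa)^{1/3}T^{2/3})$ is achievable without any shape assumption (Theorem 2). Together, the two bounds place the learning horizon at $\tilde\Theta(K\log^*\kappa)$.
3. Regret $\tilde O(\kappa\sqrt{KT})$ is also achievable (Theorem 3). For bounded $\kappa$, an unknown aggregation costs only logarithmic factors.

To our knowledge, these are the first guarantees for this model without concavity. For large $\kappa$ they determine when learning becomes possible, but leave the exponent of $T$ between $1/2$ and $2/3$.

## 2 Problem Formulation and Preliminaries

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $a$ has an unknown value distribution $\mathcal D_a$ on $[0,1]$ with mean $\mu_a$, and $\mu^*=\max_a\mu_a$. For $\kappa\ge2$, let $\mathcal F_\kappa$ consist of the nondecreasing functions with $f(0)=0$ and

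$$1/\kappa\le f(x+1)-f(x)\le1\qquad\text{for all }x\ge0. \tag{1}$$

After an affine rescaling of its values, every strictly increasing function on $[0,T]$ extends to a member of some $\mathcal F_\kappa$. The agent knows $K$, $T$ and $\kappa$. An unknown $f\in\mathcal F_\kappa$ is fixed in advance, and $S_0=0$. In round $t$:

- The agent selects $a_t$, and a hidden value $v_t\sim\mathcal D_{a_t}$ raises the total to $S_t=S_{t-1}+v_t$.
- The agent observes $r_t=f(S_t)-f(S_{t-1})$.

**Regret.** The *value regret* is $R_T=\mu^*T-\mathbb E S_T$. It measures whether good arms are played, whatever the scale of $f$. It also controls the distance to the optimal expected reward OPT.

To see this, note that under any policy $S_T$ is the sum of the selected means plus a martingale of variance at most $T/4$. Hence $\mathbb E(S_T-\mu^*T)_+\le\sqrt T/2$ and $\mathbb E(\mu^*T-S_T)_+\le R_T+\sqrt T/2$. By (1), $f(x)-f(y)\le(x-y)_++1$, so

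$$\mathrm{OPT}-\mathbb Ef(S_T)\le R_T+\sqrt T+2 .$$

Suppose further that $f(x)/x^p$ is nonincreasing on $(0,T]$ for some $p\ge1$. Concave functions satisfy this with $p=1$. For $y=\mu^*T>0$ we then have $1-p(y-x)_+/y\le f(x)/f(y)\le e^{p(x-y)_+/y}$. With Azuma's inequality, this bounds the relative regret of Yu *et al.*, $1-\mathbb Ef(S_T)/\mathrm{OPT}$, by $O\big(p(R_T+\sqrt T)/(\mu^*T)\big)$.

| Notation | Description |
|---|---|
| $\log^*x$ | number of applications of $\log_2$ needed to bring $x$ to at most $1$ |
| $L$ | $2\lceil C\ln T\rceil$, for a sufficiently large absolute constant $C$ |
| $\Delta,\ m$ | $\mu_a-\mu_b$ and $(\mu_a+\mu_b)/2$, when arms $a,b$ are compared |
| $\tilde O,\tilde\Omega,\tilde\Theta$ | bounds up to powers of the logarithm of the horizon |

Table 1: Recurring notation.

The lower bound uses the following result [Gravin *et al.*, 2023, Lemma 2.4]. For every $M\ge2$ and $\delta>0$ there is a random sequence $g(1)<\dots<g(M)$ in $\{1,\dots,N\}$ whose restrictions to any two index sets of equal size have laws within total variation $\delta$. Here $N$ is a tower of height $M-1$ with entries $O(M^2/\delta)$, so $\log^*N=O(M+\log^*(1/\delta))$.

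**Theorem 1.** *There is an absolute constant $c>0$ such that, for every algorithm, some concave $f\in\mathcal F_\kappa$ and some arms with values in $\{1/2,1\}$ give*

$$R_T\ge c\min\Big\{T,\ \sqrt{KT\,(1+\log^*\kappa/\ln T)}\Big\}.$$

*Proof.* We use a random instance, so we may take the agent to be deterministic. One uniformly chosen arm has value $1$ with probability $1/2+\epsilon$. The others have value $1$ with probability $1/2$.

*An ideal game.* Fix $p\in(0,1]$. Suppose that pulling an arm with $\mathbb P(v=1)=q$ reveals only two independent bits, with means $p$ and $qp$. For $\epsilon\le1/4$, the KL divergence between $q=1/2$ and $q=1/2+\epsilon$ is at most $8p\epsilon^2$. Compare with the instance in which all arms have $q=1/2$, as in [Auer *et al.*, 2002]. The chain rule, Pinsker's inequality and Jensen's inequality bound the expected number of pulls of the best arm by

$$T/K+2\epsilon T\sqrt{pT/K}\le 3T/4,\qquad\text{for }\epsilon=\tfrac18\min\{1,\sqrt{K/(pT)}\}.$$

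The function $f(x)=x$ realizes this game with $p=1$. This proves the theorem when $\log^*\kappa\le C_1\ln T$, for any constant $C_1$.

*The hard function.* Otherwise set $M=\lfloor c_1\log^*\kappa\rfloor$, $p=\ln(100T)/M$ and $\delta=2^{-T}/(100T)$. For small $c_1$ and large $C_1$, we have $p\le1$ and $2^{(2T+1)N}\le\kappa$.

Divide the sites $0,1,\dots,2T$ into blocks $b=0,1,\dots$ by letting each positive site start a new block independently with probability $p$. With probability at most $2T(1-p)^M\le0.02$, some block has more than $M$ sites. In that case take $f(x)=x$.

Otherwise, draw independent copies $g_b$ of $g$. If site $i$ is the $j$-th site of block $b$, give it the label $\Gamma(i)=bN+g_b(j)$. Set $f(i/2)=2^{-\Gamma(0)}-2^{-\Gamma(i)}$, and interpolate and extend linearly. The labels are strictly increasing integers bounded by $(2T+1)N$, so $f$ is concave and belongs to $\mathcal F_\kappa$. We show the agent the labels of all visited sites, which determine its rewards.

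*Comparison.* Modify the game so that the $j$-th *visited* site of block $b$ displays $bN+g_b(j)$, with any convention for $j>M$. These observations can be simulated from the number of block starts crossed in each round. That number is the sum of the two bits of the ideal game, so the bound $3T/4$ applies.

Fix blocks of length at most $M$ and a value sequence $v\in\{1/2,1\}^T$. The laws of the labels along this path in the two games are within $(T+1)\delta$ in total variation. In either game, the joint probability of $v$ and a label sequence is the probability of those labels along the path, times the same factor $\prod_t\mathcal D_{a_t}(v_t)\le1$. Summing over $v$, the two games are within $2^T(T+1)\delta+0.02\le0.04$.

The real agent therefore pulls the best arm at most $0.79T$ times in expectation, and its regret is at least $\epsilon T/10$. □

This does not conflict with relative regret bounds for BCAR, because these concave functions saturate quickly. It shows that even in BCAR the best arm can be impossible to identify.

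## 3 Fundamental Case

Here $\kappa$ may be arbitrarily large. We first reduce the problem to comparisons of two arms. We assume $K\le T$, since our upper bounds are trivial otherwise.

**Definition 1.** *Let $B\ge1$ and $\beta\ge0$. A $(B,\beta)$-duel takes arms $a,b$ and an accuracy $\gamma\le1$ with $B/\gamma^2\le T$. It pulls only these arms and returns a number $Z(a,b)=-Z(b,a)$. From any history, with probability at least $1-T^{-2}$, it uses at most $B/\gamma^2$ pulls and, for both orderings of the arms,*

$$\mu_a-\mu_b\ge\beta\ \Longrightarrow\ Z(a,b)\ge\mu_a-\mu_b-\gamma .$$

> **Algorithm 1: Eliminate.** Initially all arms are active. For $\gamma=1,\frac12,\frac14,\dots$, while $B/\gamma^2\le T$:
>
> 1. Run a balanced knockout tournament on the active arms, deciding each match by the sign of $Z$. Call the winner the leader.
> 2. Duel the leader against every other active arm $a$, and delete $a$ if $Z(\text{leader},a)>\gamma$.
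>
> Spend any remaining rounds on active arms. Stop at round $T$.

**Lemma 1.** *With a $(B,\beta)$-duel, Algorithm 1 has $R_T=O\big((\sqrt{KBT\log T}+\beta T)\log T\big)$.*

*Proof.* At most $T$ duels start, so failures contribute at most $1$ to the regret. Suppose none fails.

The winner of a match is at most $\beta+\gamma$ worse than the loser. So the leader is within $\lceil\log_2K\rceil(\beta+\gamma)$ of the best active arm. A deleted arm exceeds the leader by at most $\beta$, and a survivor is at most $\beta+2\gamma$ below the leader. There are $O(\log T)$ phases, so every arm active at accuracy $\gamma$ has gap $O((\beta+\gamma)\log T)$.

That phase lasts $n_\gamma\le2KB/\gamma^2$ rounds. The remaining rounds obey the same bounds with the first unused $\gamma$. Finally, $\sum_\gamma\gamma n_\gamma\le\sum_\gamma\sqrt{2KBn_\gamma}=O(\sqrt{KBT\log T})$. □

**Key idea.** We measure how soon a recognizable feature of $f$, a *landmark*, is reached. Inserting a run of the better arm brings the landmark closer. The difficulty is that the landmark must be chosen from the same observations, and the insertion displaces every later observation. We therefore need a selection rule that is stable under such displacements.

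We obtain one by repeatedly compressing the observations along a heavy path in a binary tree, following private interior-point algorithms [Kaplan *et al.*, 2020; Cohen *et al.*, 2023]. Besides fixed cut points, we allow a second kind of landmark, a *valley*, which may move slightly. Valleys keep the cost linear in $\log^*\kappa$.

### 3.1 Stable Landmarks

Let $H_0=\lceil\log_2(4\kappa T)\rceil$ and $H_{i+1}=\lfloor\log_2H_i\rfloor+2$. Let $h$ be the first index with $H_h\le4$, so that $h=O(\log^*\kappa+\log^*T)$. For an integer $s\ge1$, set

$$k_0=sL^2,\quad d=sL^3,\quad w_1=sL^5,\quad\theta=sL^8,\quad w_2=sL^{10},\quad\Theta=sL^{13},\quad n=6\Theta(h+1).$$

The lemmas below assume $n\le T$.

**Definition 2.** *A record is a nondecreasing sequence $y_1,\dots,y_n$ in $\{0,\dots,2^{H_0}-1\}$. Records $y,y'$ are $k$-close if $y_{t-k}\le y'_t$ and $y'_{t-k}\le y_t$ for all $k<t\le n$.*

Level $i\in\{0,\dots,h\}$ holds a nondecreasing sequence $y^{(i)}$ indexed by $I_i=(3i\Theta,\,n-3i\Theta]$, starting with $y^{(0)}=y$. At this level, put

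$$F(z)=3i\Theta+\#\{t\in I_i:y^{(i)}_t<z\},\qquad\text{so that}\qquad F(z)\ge t\iff y_t^{(i)}<z\quad(t\in I_i). \tag{2}$$

A *node* is a dyadic subinterval $[z_-,z_+)$ of $\{0,\dots,2^{H_i}-1\}$, and its *load* is $F(z_+)-F(z_-)$. The *heavy path* descends from the root to a leaf $z^\circ$, always entering the child with larger load and breaking ties to the left.

Each level has the following *candidates*. Each candidate has a position $\tau$, a score, a width $w$ and a radius $\rho$.

- **Splits.** Every node whose two children have positive load is a candidate. Its position is $F$ at its midpoint. Its score is the smaller child's load divided by $\theta$. It has $w=w_1$ and $\rho=0$. There are fewer than $n$ splits per level.
- **The valley.** One further candidate has position
$$\tau=\max_{[z_-,z_+)\ni z^\circ}\min\{F(z_-)+3\theta,\ F(z_+)-3\theta\}. \tag{3}$$
Its score is the distance from $\tau$ to the nearer endpoint of $I_i$, divided by $\Theta$. It has $w=w_2$ and $\rho=3\theta$.

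The next level is $y^{(i+1)}_t=\pi(y^{(i)}_t)$ for $t\in I_{i+1}$, where

$$\pi(z)=H_i+\operatorname{sgn}(z-z^\circ)\log_2\big(\text{size of the smallest node containing }z\text{ and }z^\circ\big).$$

This map is nondecreasing, and its values lie in $[0,2H_i]\subset[0,2^{H_{i+1}})$.

> **Algorithm 2: Landmark.** Give each candidate the weight $e^{L(\text{score}-1)}$. Visit the following stages in order: the splits of level $0$, the valley of level $0$, the splits of level $1$, and so on. At a stage of total weight $\Lambda$, stop and return each candidate with probability $\text{weight}/(1+\Lambda)$. Continue with probability $1/(1+\Lambda)$.

Let $P(\omega)$ be the probability of returning $\omega$, and let $V=\sum_\omega P(\omega)/w(\omega)$. Call a candidate *regular* if its score is at least $1/2$ and all scores at earlier stages are at most $2$. Candidates of different records are identified by their level, their type and, for splits, their node. Primes denote quantities computed from $y'$.

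**Lemma 2.** *Suppose no value occurs more than $2\theta$ times in $y$. Then Algorithm 2 returns a regular candidate with probability at least $1-T^{-9}$, and regular candidates satisfy $2w\le\tau\le n-2w$.*

*Moreover, there are numbers $c(\omega)\ge0$, depending only on $y$, with $\sum_\omega P(\omega)c(\omega)\le7V/L^2$ and the following properties. If $y'$ is $k$-close to $y$ with $1\le k\le k_0$, then every regular candidate $\omega$ of $y$ is a candidate of $y'$, and:*

*(a) $P'(\omega)\ge(1-kc(\omega))P(\omega)$ and $|\tau'-\tau|\le k$.*

*(b) For an integer $|g|\le k_0$, if $y'_{t-g}\ge y_t$ at both $t=\tau\pm\rho+1$, then $\tau'\le\tau-g$.*

*(c) If $y'_t\le y_t$ at both $t=\tau\pm\rho$, then $\tau'\ge\tau$.*

*Proof. Common structure.* We show by induction that two statements hold whenever all scores of $y$ before level $i$ are at most $2$:

- On $I_i$, the sequences $y^{(i)}$ and $y'^{(i)}$ are the images of $y$ and $y'$ under a single nondecreasing map.
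- No value occurs more than $2\theta$ times in $y^{(i)}$.

Both hold at level $0$. Assume them at level $i$. Weak inequalities between entries of $y$ and $y'$ then persist at that level. By (2), $|F-F'|\le k$, so loads differ by at most $2k$.

Suppose the split scores of $y$ at level $i$ are also at most $2$. Along its heavy path, the load drops by at most $2\theta$ per step and ends at a value of at most $2\theta$. Let $U=[u_-,u_+)$ be the first node on the path with load at most $5\theta$. At each node above $U$, the heavier child leads by more than $\theta\ge4k$. So the heavy path of $y'$ also passes through $U$.

In both records, $U$ has load at most $6\theta$. Its term in (3) is therefore $F(u_+)-3\theta$, or $F'(u_+)-3\theta$, and this dominates the terms of the nodes below $U$. Both valley positions are thus maxima over the same nodes, namely $U$ and its ancestors. It follows that

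$$|\tau-\tau'|\le k,\qquad F(u_+)-3\theta\le\tau\le F(u_-)+3\theta .$$

Every index whose entry lies in $U$, in either record, is consequently within $3\theta+k$ of $\tau$. If the valley score is at most $2$, none of these indices belongs to $I_{i+1}$. Since $\pi$ and $\pi'$ agree outside $U$, the first statement holds at level $i+1$. Each nonempty fiber of $\pi$ is either $\{z^\circ\}$ or a lighter child hanging off the heavy path, which gives the second statement.

*Regularity.* Some score exceeds $2$. Otherwise the root at level $h$ would have load at most $2\theta(H_h+1)\le10\theta<|I_h|$. The probability of passing the first stage with such a score is at most $e^{-L}$. Candidates with score below $1/2$ have total probability at most $2(h+1)ne^{-L/2}$. The sum of these bounds is at most $T^{-9}$. In particular, $V\ge1/(2w_2)$.

A regular split lies at least $\theta/2$ from the ends of $I_i$, and a regular valley at least $\Theta/2$. This gives $2w\le\tau\le n-2w$ and places all indices used in (b) and (c) inside $I_i$.

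*Part (a).* The position bound was shown above. Consider a stage $\alpha$ no later than the stage $\alpha(\omega)$ of $\omega$. Let $w_\alpha$ be its width and $q_\alpha=\Lambda_\alpha/(1+\Lambda_\alpha)$ its stopping probability.

Split scores change by at most $2k/\theta$ and valley scores by at most $k/\Theta$. So $\omega$ remains a candidate, and log-weights change by at most $\eta_\alpha=2k/(L^2w_\alpha)\le1$. A candidate present only for $y'$ has weight at most $e^{-L/2}$. Therefore

$$1+\Lambda'_\alpha\le(1+\Lambda_\alpha)(1+2\eta_\alpha q_\alpha+ne^{-L/2}).$$

Now $P(\omega)$ is the weight of $\omega$ divided by $\prod_{\alpha\le\alpha(\omega)}(1+\Lambda_\alpha)$. Hence (a) holds with

$$c(\omega)=\frac2{L^2w(\omega)}+\sum_{\alpha\le\alpha(\omega)}\Big(\frac{4q_\alpha}{L^2w_\alpha}+ne^{-L/2}\Big).$$

Since $\sum_\alpha\mathbb P(\text{reach }\alpha)\,q_\alpha/w_\alpha=V$, we get $\sum_\omega P(\omega)c(\omega)\le6V/L^2+T^{-9}\le7V/L^2$.

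*Parts (b) and (c).* For splits, both follow directly from (2). For a valley, every common node in (3) has $F(z_-)\le\tau-\rho$ or $F(z_+)\le\tau+\rho$. Under the hypothesis of (b), (2) gives $F'(z_-)\le\tau-\rho-g$ or $F'(z_+)\le\tau+\rho-g$, respectively. Thus $\tau'\le\tau-g$.

A maximizing common node has $F(z_-)\ge\tau-\rho$ and $F(z_+)\ge\tau+\rho$. Under the hypothesis of (c), both inequalities also hold for $F'$, so $\tau'\ge\tau$. □

### 3.2 Comparing Two Arms

An arm with a larger mean need not be stochastically larger. Runs of geometric length almost repair this. The next lemma is a form of the classical two-sided Lundberg inequality [Asmussen and Albrecher, 2010].

**Lemma 3.** *Let $\ell$ be the total value of $G$ pulls of an arm with mean $\mu$, where $G$ is independent of the values and $\mathbb P(G\ge g)=e^{-g/s}$ for $g=0,1,\dots$. Then $\ell$ can be realized as a function of a standard exponential variable $\mathcal E$ so that*

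$$s\mu\mathcal E-1\le\ell\le(s\mu+1)\mathcal E .$$

*Proof.* The case $\mu=0$ is trivial. Otherwise choose $\lambda>0$ with $\mathbb Ee^{\lambda v}=e^{1/s}$. Convexity gives $e^{\lambda\mu}\le e^{1/s}\le1+\mu(e^\lambda-1)$, and hence $s\mu\le1/\lambda\le s\mu+1$.

Let $\nu$ be the first time the partial sums $\Sigma_g$ of the values exceed $x\ge0$. Then $\mathbb P(\ell>x)=\mathbb Ee^{-\nu/s}$. Optional stopping gives $\mathbb Ee^{\lambda\Sigma_\nu-\nu/s}=1$, and $x<\Sigma_\nu\le x+1$. Thus $e^{-\lambda(x+1)}\le\mathbb P(\ell>x)\le e^{-\lambda x}$. The quantile coupling now yields $\mathcal E/\lambda-1\le\ell\le\mathcal E/\lambda$. □

Let $\phi_w(x)=(d/w)(1-|x|/w)_+$. This function is $(d/w^2)$-Lipschitz. Because $d$ divides $w$, its translates by $d\mathbb Z$ sum to $1$.

> **Algorithm 3: Window$(a,b)$.**
>
> 1. Draw an offset $o$ uniformly from $\{0,\dots,d-1\}$, and put $p_j=o+jd$ for $0\le j<n/d$.
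> 2. Make $n$ *reference pulls*, choosing $a$ or $b$ by a fair coin each time.
> 3. After $p_j$ reference pulls, insert *probe* $j$. Draw a fair sign $\xi_j$ and a length $G_j$ as in Lemma 3. Make $G_j$ pulls of $a$ if $\xi_j=1$, and of $b$ otherwise.
> 4. Let $y_t$ be $\kappa$ times the total reward of the window through reference pull $t$, rounded down and capped at $2^{H_0}-1$.
> 5. Return $X=\sum_j\xi_j\Phi_j(y)$, where $\Phi_j(y)=\sum_\omega P(\omega)\,\phi_{w(\omega)}(\tau(\omega)-p_j)$.

Since $\sum_j\Phi_j(y)\le1$, we have $|X|\le1$.

**Lemma 4.** *If $\Delta=\mu_a-\mu_b\ge L^2/s$, then $\mathbb EX\ge\Delta/L^{11}$ from any starting total.*

*Proof. Step 1: switching one probe.* For each $j$, use Lemma 3 to generate both possible probe values $\ell^a_j,\ell_j^b$ from one exponential variable $\mathcal E_j$. Let $x_t$ be the hidden total after reference pull $t$, and let $J=\{j:\xi_j=-1\}$.

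Switching a probe $j\in J$ to arm $a$ adds $u_j=\ell_j^a-\ell_j^b$ to $x_t$ for all $t>p_j$. Call the resulting record $y^j$. Since each $\xi_j$ is an independent fair sign,

$$\mathbb EX=\mathbb EY,\qquad Y=\sum_{j\in J}\big(\Phi_j(y^j)-\Phi_j(y)\big)\ge-1 .$$

Call a probe *strong* if $j\in J$ and $\mathcal E_j\ge1$. This has probability $1/(2e)>1/8$. Define the *good event* by three conditions:

- Any $g\ge L/m$ consecutive reference values have sum in $[gm/2,\,2gm]$.
- Every $\mathcal E_j$ is at most $L$.
- Any $L$ consecutive probes include at least $L/8$ strong ones.

This event does not involve $o$. By Chernoff bounds, its probability is at least $1-T^{-9}$. We work on this event, where the probes have total value at most $n$ and the cap in line 4 is inactive.

Put $k=\lfloor s\Delta/(4m)\rfloor$ and $k_1=\lceil L/m\rceil$. Since $\Delta\le2m$ and $s\Delta\ge L^2$,

$$s\Delta/(5m)\le k\le s/2,\qquad k_1\le10k/L .$$

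We have $x_{t+k_1}\ge x_t+1$. By (1), no value occurs more than $k_1$ times in $y$, so Lemma 2 applies.

Lemma 3 gives $-1\le u_j\le2Ls\Delta$, and $u_j\ge s\Delta/2$ for strong probes. Any $20Lk$ consecutive reference values sum to at least $2Ls\Delta$. Hence $y^j$ is $20Lk$-close to $y$, and $20Lk\le k_0$.

*Step 2: the response of a landmark.* Fix a regular candidate $\omega$ of $y$, and let $\tau^j$ be its position for $y^j$. Call $\omega$ *clear* if $\tau$ is farther than $k_0$ from the grid $o+d\mathbb Z$. We claim that

$$\sum_{j\in J}\big(\phi_w(\tau^j-p_j)-\phi_w(\tau-p_j)\big)\ge\frac kw\Big(\frac{\mathbf 1\{\omega\text{ clear}\}}{16}-\frac{150}L\Big). \tag{4}$$

We divide the probes into three groups.

*Later probes,* with $p_j\ge\tau+\rho+k_0$, do not change the entries that appear in Lemma 2(b,c) with $g=0$. So $\tau^j=\tau$, and they contribute zero.

*Nearby probes,* with $|p_j-\tau|<\rho+k_0$, number at most $1$ for a split and $7\theta/d$ for a valley. Both counts are at most $7w/(L^2d)$. Each term is at least $-20Lkd/w^2$, so together they lose at most $140k/(Lw)$.

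*Earlier probes,* with $p_j\le\tau-\rho-k_0$, have both arguments of $\phi_w$ nonnegative, where $\phi_w$ is nonincreasing. Since $u_j\ge-1$, we have $y^j_{t+k_1}\ge y_t$. Lemma 2(b) then gives $\tau^j\le\tau+k_1$. Only the at most $w/d$ probes with $\tau-p_j<w$ can lose anything, and together they lose at most $k_1/w\le10k/(Lw)$.

Now suppose $\omega$ is clear and $j$ is an earlier strong probe. Take $t=\tau\pm\rho+1$. As $d$ divides $\rho$, no probe occurs between reference pulls $t-k$ and $t$. Hence

$$x_t-x_{t-k}\le2km\le s\Delta/2\le u_j .$$

So $y^j_{t-k}\ge y_t$, and Lemma 2(b) gives $\tau^j\le\tau-k$. Among the $w/(2d)$ probes with $w/2\le\tau-p_j<w$, at least $w/(16d)$ are strong. Each of these gains at least $kd/w^2$. This proves (4).

*Step 3: the change in selection probabilities.* Since $|\tau^j-\tau|\le k_0$, we have $\sum_{j\in J}\phi_w(\tau^j-p_j)\le3$. By Lemma 2(a), changes in the probabilities of regular candidates cost at most

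$$60Lk\sum_\omega P(\omega)c(\omega)\le420kV/L .$$

Irregular candidates cost at most $T^{-9}$. Let $V_{\rm cl}$ be the part of $V$ contributed by clear regular candidates. With (4), we obtain

$$Y\ge\frac k{16}V_{\rm cl}-\frac{570k}LV-T^{-9}. \tag{5}$$

*Step 4: most landmarks are clear.* Fix all randomness except the offset. Changing the offset from $o'$ to $o$ changes each $x_t$ by at most one probe value. That value is at most $(s\mu_a+1)L\le k_0m/2$, so the two records are $k_0$-close.

A regular candidate at offset $o'$ therefore moves by at most $k_0$. It is clear at offset $o$ for all but a fraction $(4k_0+1)/d\le5/L$ of the offsets. Lemma 2 gives, for every $o'$,

$$\mathbb E_oV_{\rm cl}(o)\ge\Big(1-\frac5L\Big)\Big(V(o')-T^{-9}-\frac{k_0}{w_1}\cdot\frac{7V(o')}{L^2}\Big)-T^{-9}\ge\frac{V(o')}2 .$$

Average (5) over the offset, and use $V\ge1/(2w_2)$ and $k\ge s\Delta/5$. On the good event,

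$$\mathbb E_oY\ge\frac{k}{128w_2}-T^{-9}\ge\frac{\Delta}{640L^{10}}-T^{-9}.$$

The complement of the good event costs $O(T^{-9})$. Since $\Delta/L^{11}\ge1/T$, the lemma follows. □

**Theorem 2.** *There is an algorithm that, for every $f\in\mathcal F_\kappa$ and all value distributions on $[0,1]$, achieves*

$$R_T=O\big((K\log^*\kappa)^{1/3}\,T^{2/3}\log^{20}T\big).$$

*Proof.* To duel at accuracy $\gamma$, run $\lceil L^{23}/\gamma^2\rceil$ windows and return $L^{11}$ times the average of $X$. The procedure is symmetric in the two arms. Set $B=4nL^{23}$ and $\beta=L^2/s$. The condition $B/\gamma^2\le T$ implies $n\le T$, so Lemma 4 applies conditionally on the past of each window.

If $\Delta\ge\beta$, Azuma's inequality gives $Z\ge\Delta-\gamma$ except with probability $e^{-L/2}$. Except with probability $Te^{-L}$, every $G_j$ is at most $sL$, and then each window uses at most $2n$ pulls. So this is a $(B,\beta)$-duel.

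Lemma 1 now gives $R_T=O\big(L^{19.5}\sqrt{K(h+1)sT}+L^3T/s\big)$. Choose $s=\lceil(T/(K(h+1)))^{1/3}\rceil$ when $T\ge K(h+1)$. Otherwise the theorem follows from $R_T\le T$. □

Theorems 1 and 2 together give the learning horizon.

**Corollary 1.** *For every sufficiently small fixed $\varepsilon>0$, the least horizon at which $R_T\le\varepsilon T$ can be guaranteed over $\mathcal F_\kappa$ is $K\log^*\kappa$, up to factors polylogarithmic in this quantity.*

Only a crude bound on $\kappa$ is needed. Taking $\kappa$ to be a tower of twos of height $\lceil\log_2T\rceil$ gives regret $\tilde O(K^{1/3}T^{2/3})$ for all functions of smaller range at once.

## 4 Parametric Case

When $\kappa$ is a moderate parameter, long runs are unnecessary. A single reward can favor the wrong arm even when $\kappa$ is constant. We show that, under coin-flip sampling, these biases cancel to within the order of the sampling noise.

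**Lemma 5.** *Let $\Delta=\mu_a-\mu_b\ge0$. Make $n\le T$ pulls, choosing $a$ or $b$ according to whether an independent fair sign $\xi_t$ is $1$ or $-1$. From any starting total, with probability at least $1-T^{-2}$,*

$$\sum_{t=1}^n\xi_tr_t\ge\frac{n\Delta}{2\kappa}-L^2\sqrt n .$$

*Proof.* The case $m=0$ is trivial. For $v\sim\mathcal D_a$, define

$$A_ag(x)=\mathbb Eg(x+v)-g(x),\qquad Q_ag(x)=\mathbb E\int_0^vg(x+z)\,dz,$$

and define $A_b,Q_b$ in the same way. Put $A=(A_a+A_b)/2$ and $D=(A_a-A_b)/2$.

*An exact identity.* Let $\Psi$ be a primitive of $f$, and let $v\sim\mathcal D_a$ and $v'\sim\mathcal D_b$ be independent. Both $A_aQ_bf(x)$ and $A_bQ_af(x)$ equal

$$\mathbb E[\Psi(x+v+v')-\Psi(x+v)-\Psi(x+v')+\Psi(x)].$$

By (1), $Q_af=\mu_af+e_a$ for a function $0\le e_a\le\mu_a$, and similarly for $b$. Substituting into $A_aQ_bf=A_bQ_af$ gives

$$Df=\frac\Delta{2m}Af+Au_1-Du_2,\qquad u_1=\frac{e_a-e_b}{2m},\quad u_2=\frac{e_a+e_b}{2m}, \tag{6}$$

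where $|u_1|,|u_2|\le1$.

Let $x_0,\dots,x_n$ be the successive totals. By Azuma's inequality and telescoping, each of the following is $O(\sqrt{nL})$ in absolute value, except with probability $2e^{-L}$:

$$\sum_t\big(\xi_tr_t-Df(x_{t-1})\big),\quad\sum_t\big(r_t-Af(x_{t-1})\big),\quad\sum_tAu_1(x_{t-1}),\quad x_n-x_0-nm .$$

Also $\sum_tr_t\ge(x_n-x_0-1)/\kappa$ and $\Delta\le2m$. Summing (6) therefore gives

$$\sum_t\xi_tr_t\ge\frac{n\Delta}{2\kappa}-O(\sqrt{nL})-W,\qquad W=\sum_{t=0}^{n-1}Du_2(x_t). \tag{7}$$

*Cancellation of the bias.* Let $\Pi=I+A$ be the transition operator. Then

$$\Pi^iDu_2(x)=\mathbb E[\xi_{i+1}\,u_2(x+v_1+\dots+v_{i+1})].$$

The pairs $(\xi_j,v_j)$ are exchangeable, so we may replace $\xi_{i+1}$ by the average of the $i+1$ signs. Cauchy–Schwarz gives $|\Pi^iDu_2|\le(i+1)^{-1/2}$.

Next, let $\varphi(v_1)$ have mean $0$ and variance $1$. Then

$$\mathbb E[\varphi(v_1)\,\Pi^iDu_2(x+v_1)]=\mathbb E[\varphi(v_1)\,\xi_{i+2}\,u_2(x+v_1+\dots+v_{i+2})].$$

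Here we may replace $\varphi(v_1)\xi_{i+2}$ by the average of $\varphi(v_j)\xi_{j'}$ over ordered pairs $j\ne j'$. Terms belonging to different unordered pairs are orthogonal, so this average has second moment at most $2/((i+1)(i+2))$. Taking the supremum over $\varphi$, the standard deviation of $\Pi^iDu_2(x+v_1)$ is at most $\sqrt2/(i+1)$.

Put $g_j=\sum_{i<j}\Pi^iDu_2$. The Doob martingale of $W$ has increments $g_{n-t}(x_t)-\Pi g_{n-t}(x_{t-1})$. By the two estimates, these increments are bounded by $4\sqrt n$ and have conditional standard deviation at most $\sqrt2(1+\ln n)\le L$. Moreover, $|\mathbb EW|\le2\sqrt n$.

Freedman's inequality [Freedman, 1975] gives $|W|\le(2+L^{3/2})\sqrt n$, except with probability $2e^{-L/3}$. Substituting into (7) proves the lemma. □

**Theorem 3.** *There is an algorithm that, for every $f\in\mathcal F_\kappa$ and all value distributions on $[0,1]$, achieves*

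$$R_T=O\big(\kappa\sqrt{KT}\log^4T\big).$$

*Proof.* Use $n=\lceil4\kappa^2L^4/\gamma^2\rceil$ pulls and return $Z=(2\kappa/n)\sum_t\xi_tr_t$. By Lemma 5, this is a $(5\kappa^2L^4,0)$-duel. Apply Lemma 1. □

By Theorem 1, this rate is optimal up to logarithmic factors for every fixed $\kappa$.

## 5 Related Work

**Bandits with Aggregated Reward.** The feedback model is due to Yu *et al.* [2024]. Their relative regret bounds require concavity and do not involve $\kappa$. Our bounds replace concavity by (1) and also control the hidden values. Agrawal and Devanur [2014] optimize a known concave function of observed outcomes, so no total is hidden in their model.

**Bandits with Scaled or Transformed Rewards.** Under adversarial scaling [Lykouris *et al.*, 2020], all means share one multiplier, and the best arm has the best expected reward in every round. That property fails here. Rotting and rising bandits [Levine *et al.*, 2017; Metelli *et al.*, 2022] index rewards by an observed pull count or by time. Single-index bandits [Kang *et al.*, 2025; Dey *et al.*, 2026] have an unknown link function, but the agent can sample the same region of it repeatedly.

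**Stable Selection and Iterated Logarithms.** Compression by the position of a differing bit goes back to Cole and Vishkin [1986]. Iterated-logarithm bounds for private interior points appear in [Bun *et al.*, 2015]. Our heavy paths, balanced splits and trimming are adapted from TreeLog [Kaplan *et al.*, 2020] and its refinement by Cohen *et al.* [2023]. The weights follow the exponential mechanism [McSherry and Talwar, 2007].

The closest stability notion is the *cumulative* privacy of Cohen *et al.*, under which finding an interior point of a domain $X$ costs about $2^{\log^*|X|}$ samples. Lemma 2 avoids this exponential because a valley need not be a fixed point of the domain. Its rank only has to respond correctly to displacements. The indistinguishable sequences in Theorem 1 are those of Gravin *et al.* [2023].

**The Stochastic MAB Problem.** Algorithm 1 combines phased elimination [Even-Dar *et al.*, 2006] with a standard knockout tournament. The symmetrization in Lemma 5 is a quantitative version of the classical exchangeability proof of the Choquet–Deny theorem.

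## 6 Conclusion

Concavity is not needed to learn from aggregated reward. What matters is the dynamic range of the aggregation, and the learning horizon depends on it only through $\tilde\Theta(K\log^*\kappa)$. For bounded range, the classical rate $\tilde\Theta(\sqrt{KT})$ survives jumps and oscillations.

The main remaining question is the exponent of $T$ for large $\kappa$, which we have only placed between $1/2$ and $2/3$. The algorithm of Theorem 2 also has large logarithmic factors and relies on the model's exact observation of rewards. A practical version that tolerates measurement noise remains to be found.
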